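# To Each Interpolator a Sum of Two Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani et al. (2020) showed that every interpolating linear model is optimal for an explicit family of quadratic norms. It is the minimum-norm solution in regression and has the maximum-margin direction in classification. We prove both statements by writing the squared norm as a sum of two squares. One square is constant on the regression solutions and bounds the margin of a classifier, while the other vanishes exactly on the line through the given model. This gives optimality and uniqueness together, without Lagrangians or optimality conditions. For classification, the original statement omits a sign condition, and our proof covers exactly those members of the family for which the conclusion is true. We also give short, self-contained proofs that preconditioned gradient descent recovers the given model, including the $O(1/\log k)$ margin rate for the exponential loss.

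## 1 Introduction

When many models fit a training set perfectly, the optimizer decides which of them is learned. For linear models, gradient descent selects the solution of minimum Euclidean norm or maximum Euclidean margin, and other methods select other solutions [2, 3]. Vaswani et al. [1] asked the inverse question: given the solution, for which norm is it optimal? Their main theorem, stated as Lemma 1, Proposition 1 and Lemma 2 of [1], answers this with one formula. For a solution $w\in\mathbb R^d$ and a suitable data-dependent vector $\nu$ with $c=\langle w,\nu\rangle>0$, they set

$$
M=\|w\|^2I-ww^{\mathsf T}+\frac{\nu\nu^{\mathsf T}}{c},\qquad P=M^{-1}. \tag{1}
$$

The norm is $\|z\|_M=(z^{\mathsf T}Mz)^{1/2}$, and $\|\cdot\|$ without a subscript is Euclidean. The matching optimizer is preconditioned gradient descent (PGD), $z_{k+1}=z_k-\eta P\nabla f(z_k)$.

The proofs in [1] pass through the stationarity conditions of a constrained problem. We evaluate the norm instead. Let $z_\perp$ be the component of $z$ orthogonal to $w$. By Pythagoras,

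$$
z^{\mathsf T}Mz=\|w\|^2\,\|z_\perp\|^2+\frac{\langle\nu,z\rangle^2}{c}. \tag{2}
$$

The first square vanishes only when $z=tw$, and the second then equals $t^2c$. Hence $M$ is positive definite and $P$ exists. Our observation is that the same identity also solves both optimization problems.

### 1.1 Background and Contributions

We treat regression in Section 2 and classification in Section 3, keeping the numbering of [1] for the three parts of the main theorem. No result of [1] is used. Its generalization bounds, squared-hinge rates and line-search variant are separate results that we do not revisit.

**The norm**: The matrix (1) is the BFGS update of $\|w\|^2I$ for the pair $(w,\nu)$. Splitting such a form into two nonnegative terms is the classical way to check positive definiteness [4]. It is used for that purpose in [1], and by Shoji et al. [5], who describe all positive definite solutions of $Mw=\nu$. The identity (2) is therefore not new. Our contribution is to let it replace the rest of the proof. We know of no other proof of the main theorem in the literature besides that of [1].

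**Over-parameterized linear regression**: The argument in [1] finds $M$ from a Lagrangian, computes the PGD limit by a binomial expansion, and identifies this limit through a second Lagrangian. The last step can also be obtained from the mirror descent theorem of [3]. In our proof, minimality holds because the second square in (2) is constant on the solution set. Convergence and the projection formula then take one line each.

**Linear classification on separable data**: The argument in [1] derives a necessary condition for optimality, which turns out not to be sufficient. The standard repair would convert the margin problem to a quadratic program, verify its Karush–Kuhn–Tucker conditions, invoke their sufficiency, and obtain uniqueness from strict convexity. We replace these steps with the two inequalities in (3) below. The first says that a minimum is at most an average, as in the familiar convex-hull bound on the margin [6]. The second drops a square from (2).

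**Exponential loss**: To realize a classifier as a PGD limit, [1] imports the analysis of Nacson et al. [8], which builds on [3, 7]. That analysis separately estimates the margin, the norm, the sum of gradient norms and the sum of their squares. Ji and Telgarsky [9] give another route, through mirror descent on the dual, which also handles aggressive step-sizes. We keep the comparison of log-loss with path length from [3, 7, 8], and add $\eta f$ to the log-loss. This pays for the discretization error at each step, so the squared gradients never need to be summed. Bounding the loss along a step by its endpoint values is an idea from [10], and corrected monotone potentials appear in a more general setting in [11].

## 2 Over-parameterized linear regression

Let $X\in\mathbb R^{n\times d}$ have independent rows, and let $f(z)=\frac12\|Xz-y\|^2$. We call $z$ an *interpolator* if $Xz=y$. Fix an interpolator $w$, for example the output of some optimizer.

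**Lemma 1.** *Let $\nu=X^{\mathsf T}\alpha$ satisfy $\langle w,\nu\rangle>0$. Define $M$ and $P$ by (1), and let $K=XPX^{\mathsf T}$. Then $w$ is the unique interpolator of minimum $M$-norm. PGD started at $z_0=0$ converges to $w$ for every step-size $0<\eta<2/\lambda_{\max}(K)$.*

Since $\langle w,\nu\rangle=\langle y,\alpha\rangle$, the admissible $\alpha$ form an open half-space whenever $y\ne0$. If $y=0$, the origin is the only interpolator that minimizes any norm, so there is nothing to construct. The same preconditioner maps every other solution to $w$.

**Proposition 1.** *In the setting of Lemma 1, the projection $\pi=PX^{\mathsf T}K^{-1}X$ satisfies $\pi z=w$ for every interpolator $z$.*

Both statements are proved in Appendix A.

## 3 Linear classification on separable data

Let $x_1,\dots,x_n\in\mathbb R^d$ be the feature vectors multiplied by their labels, and write $m(z)=\min_i\langle z,x_i\rangle$. No relation between $n$ and $d$ is needed. For positive definite $P$ with inverse $M$, the *$P$-margin* of $z\neq0$ is $m(z)/\|z\|_M$. This is the convention used in the proofs of [1].

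Fix a classifier $w$ with $m(w)>0$. Its support vectors are indexed by $S=\{i:\langle w,x_i\rangle=m(w)\}$.

**Lemma 2.** *Let $\nu=\sum_{i\in S}\alpha_ix_i$, where $\alpha_i\ge0$ and $\langle w,\nu\rangle=1$. Define $M$ and $P$ by (1). Then, for all $z$,*

$$
\frac{m(z)}{m(w)}\ \le\ \langle\nu,z\rangle\ \le\ \|z\|_M, \tag{3}
$$

*with equality throughout if and only if $z=tw$ for some $t\ge0$. Hence the maximizers of the $P$-margin are exactly the positive multiples of $w$.*

Every nonzero $\alpha\ge0$ becomes admissible after rescaling, so the family is never empty. The lemma also covers the constrained form of the problem: for $b>0$, the unique minimizer of $\|z\|_M$ subject to $m(z)\ge b$ is $bw/m(w)$.

The statement in [1] allows coefficients $\alpha_i$ of either sign, and is false in that generality (Example 1 in Appendix C). The next result shows that our sign condition loses no valid case.

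**Proposition 2.** *Let $\langle w,\nu\rangle=1$ and define $P$ by (1). If $w$ maximizes the $P$-margin, then $\nu$ is a nonnegative combination of the support vectors of $w$.*

Lemma 2 is proved in Appendix B.1, and Proposition 2 in Appendix C.1.

### 3.1 Exponential loss

We now show that $w$ is also a limit direction of PGD on the loss $f(z)=\frac1n\sum_i e^{-\langle z,x_i\rangle}$. The first step is a margin rate for an arbitrary preconditioner. We use the normalization $\|x_i\|_P\le1$, which is assumed in [8] and tacit in [1].

**Lemma 3.** *Let $P=M^{-1}$ be positive definite, with $\|x_i\|_P\le1$ for all $i$ and maximum $P$-margin $\gamma>0$. Run PGD from any $z_0$ with $0<\eta\le1/f(z_0)$, and set*

$$
C=\gamma\|z_0\|_M+\eta f(z_0)+\log\big(nf(z_0)\big),\qquad
L_k=\log\Big(e^{\gamma\|z_0\|_M}+\frac{\eta\gamma^2k}{n}\Big).
$$

*Then $C\ge0$, and as soon as $L_k>C$,*

$$
\frac{m(z_k)}{\|z_k\|_M}\ \ge\ \gamma\Big(1-\frac{C}{L_k}\Big)=\gamma-O\Big(\frac1{\log k}\Big).
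$$

This is the rate of Lemma 4 in [1]. The explicit expression differs because the one printed there needs two corrections, which we explain in Appendix C.2. Inequality (3) turns convergence of the margin into convergence of the direction.

**Proposition 3.** *Let $w$ and $P$ be as in Lemma 2, and let $B=\max_i\|x_i\|_P$. For every $z_0$ and every $0<\eta\le1/(B^2f(z_0))$, the PGD iterates satisfy $z_k/\|z_k\|_M\to w$.*

These two statements are proved in Appendices B.2 and B.3.

## 4 Conclusion

The norms of Vaswani et al. combine a linear functional, which the training constraints control, with the distance to the line through the given solution. That solution minimizes both terms at once, which proves its optimality and uniqueness in regression and in classification. Convergence of PGD requires one further linear recursion for the squared loss and one potential for the exponential loss.

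# Supplementary material

**Organization of the Appendix.** Appendices A and B.1, together with identity (2), form the complete proof of the main theorem. Appendices B.2 and B.3 treat the exponential loss. Appendix C justifies our corrections to the statements of [1], and no other proof depends on it.

## A Main proofs for linear regression

### A.1 Proof of Lemma 1

Every interpolator $z$ has $\langle\nu,z\rangle=\langle\alpha,y\rangle=c$, so (2) gives

$$
\|z\|_M^2=\|w\|^2\|z_\perp\|^2+c\ \ge\ c=\|w\|_M^2 .
$$

Equality forces $z=tw$, and then $\langle\nu,z\rangle=c$ forces $t=1$.

By (1), $Mw=\nu$, that is, $w=PX^{\mathsf T}\alpha$. A PGD step multiplies $w-z_k$ by $I-\eta PX^{\mathsf T}X$. Hence

$$
w-z_k=(I-\eta PX^{\mathsf T}X)^kPX^{\mathsf T}\alpha=PX^{\mathsf T}(I-\eta K)^k\alpha\ \longrightarrow\ 0,
$$

because $K$ is positive definite and $0<\eta<2/\lambda_{\max}(K)$. ∎

### A.2 Proof of Proposition 1

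Since $w=PX^{\mathsf T}\alpha$, we have $Xz=Xw=K\alpha$. Therefore $\pi z=PX^{\mathsf T}\alpha=w$. ∎

## B Main proofs for linear classification

### B.1 Proof of Lemma 2

We have $1=\langle w,\nu\rangle=m(w)\sum_{i\in S}\alpha_i$. Using $\alpha_i\ge0$ and then (2) with $c=1$,

$$
\frac{m(z)}{m(w)}=\sum_{i\in S}\alpha_i\,m(z)\ \le\ \langle\nu,z\rangle\ \le\ \sqrt{\|w\|^2\|z_\perp\|^2+\langle\nu,z\rangle^2}=\|z\|_M .
$$

Equality in the second inequality requires $z_\perp=0$ and $\langle\nu,z\rangle\ge0$, that is, $z=tw$ with $t\ge0$. For such $z$, every member of the chain equals $t$. ∎

### B.2 Proof of Lemma 3

Write $a_k=\eta f(z_k)$ and $s_k=\|z_{k+1}-z_k\|_M$. The step $z_{k+1}-z_k$ equals $a_kP\mu$, where $\mu$ is a convex combination of the $x_i$, so $s_k=a_k\|\mu\|_P$. Choose $u$ with $\|u\|_M=1$ and $m(u)=\gamma$. Then $\gamma\le\langle u,\mu\rangle\le\|\mu\|_P\le1$, and thus

$$
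\gamma a_k\le s_k\le a_k. \tag{4}
$$

**One step.** Abbreviate $a=a_k$, $a'=a_{k+1}$, $s=s_k$, and suppose that $a\le1$, as holds for $k=0$. Let $\varphi(t)=\eta f(z_k+t(z_{k+1}-z_k))$. Then $\varphi'(0)=-s^2$. Also $0\le\varphi''\le s^2\varphi$, because $|\langle z_{k+1}-z_k,x_i\rangle|\le s$. Convexity gives $\varphi(t)\le(1-t)a+ta'$ on $[0,1]$, so

$$
a'=a-s^2+\int_0^1(1-t)\varphi''(t)\,dt\ \le\ a-s^2+s^2\Big(\frac a3+\frac{a'}6\Big).
$$

Rearranged, this reads $(1-s^2/6)(a-a')\ge(1-a/2)s^2$. Since $s\le a\le1$, we get $a-a'\ge(1-a/2)s^2\ge0$. In particular, $a_k\le1$ for all $k$ by induction. Concavity of the logarithm, the bound $(1+a)(1-a/2)\ge1$ and (4) now give

$$
(a+\log a)-(a'+\log a')\ \ge\ \frac{1+a}{a}(a-a')\ \ge\ \frac{s^2}{a}\ \ge\ \gamma s. \tag{5}
$$

**Summation.** Let $R_k=\|z_0\|_M+\sum_{j<k}s_j$, so that $R_k\ge\|z_k\|_M$. By (5), the potential $\gamma R_k+\eta f(z_k)+\log(nf(z_k))$ is nonincreasing. Its initial value is $C$. Since $nf(z)\ge e^{-m(z)}$ and $m(z)\le\gamma\|z\|_M$,

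$$
\gamma R_k-C\ \le\ -\log\big(nf(z_k)\big)\ \le\ m(z_k)\ \le\ \gamma R_k. \tag{6}
$$

This shows that $C\ge0$ and $a_k\ge(\eta/n)e^{-\gamma R_k}$. Using (4) again,

$$
e^{\gamma R_{k+1}}\ \ge\ e^{\gamma R_k}(1+\gamma^2a_k)\ \ge\ e^{\gamma R_k}+\eta\gamma^2/n,
$$

so $\gamma R_k\ge L_k$. If $L_k>C$, then $m(z_k)>0$ by (6), and

$$
\frac{m(z_k)}{\|z_k\|_M}\ \ge\ \frac{\gamma R_k-C}{R_k}\ \ge\ \gamma\Big(1-\frac C{L_k}\Big). \qquad ∎
$$

### B.3 Proof of Proposition 3

Replacing $(P,\eta)$ by $(P/B^2,\eta B^2)$ leaves the iterates unchanged and rescales all margins by the same factor. Lemma 3 therefore shows that the $P$-margin of $z_k$ tends to its maximum, which is $m(w)$ by Lemma 2. Put $\hat z_k=z_k/\|z_k\|_M$. Then (3) gives $\langle\nu,\hat z_k\rangle\to1$. Since $Mw=\nu$ and $\|w\|_M=1$,

$$
\|\hat z_k-w\|_M^2=2-2\langle\nu,\hat z_k\rangle\ \longrightarrow\ 0. \qquad ∎
$$

## C Additional proofs for linear classification

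### C.1 Proof of Proposition 2

Farkas' lemma states that if $\nu$ is not a nonnegative combination of the vectors $x_i$, $i\in S$, then some $h$ satisfies $\langle\nu,h\rangle<0$ and $\langle h,x_i\rangle\ge0$ for all $i\in S$. Take such an $h$. The points outside $S$ have positive slack, so $m(w+th)\ge m(w)$ for small $t>0$. By (2),

$$
\|w+th\|_M^2=1+2t\langle\nu,h\rangle+O(t^2)<1=\|w\|_M^2
$$

for small $t>0$. Thus $w+th$ has a larger $P$-margin than $w$. ∎

### C.2 Counter-examples

**Example 1 (the sign condition).** Take $x_1=(1,1)$, $x_2=(1,-1)$ and $w=(1,0)$. Both points are support vectors. The coefficients $\alpha=(3/2,-1/2)$ give $\nu=(1,2)$ and $\langle w,\nu\rangle=1$, as Lemma 2 of [1] requires. Here $\|(p,q)\|_M^2=q^2+(p+2q)^2$. The vector $w$ has $P$-margin $1$, whereas $(3,-1)$ has $P$-margin $\sqrt2$.

The other two examples concern Lemma 4 of [1]. In our notation, it asserts that the $P$-margin of $z_k$ is at least

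$$
\gamma-\frac{\gamma\|z_0\|_M+\eta f(z_0)+\log f(z_0)}{\|z_0\|_M+\log(\eta\gamma^2k)}. \tag{7}
$$

Both examples use $P=I$ and features of unit length.

**Example 2 (the initialization).** Take $x_1=x_2=(1,0)$, so that $\gamma=1$. Let $\eta=1$, $z_0=(3r,4r)$ and $k=\lceil e^r\rceil$. Each step has length at most $e^{-3r}$, so $z_k-z_0\to0$ as $r\to\infty$. The margin of $z_k$ tends to $3/5$, but (7) tends to $2/3$. Thus $\|z_0\|_M$ cannot simply be added to the logarithm in the denominator.

**Example 3 (the number of points).** Take $x_1=(1,0)$ and $x_2=x_3=(0,1)$, so that $\gamma=1/\sqrt2$. Let $z_0=0$ and $\eta=3/k$. Then $z_k$ is the Euler approximation at time $3$ to the system $\dot p=e^{-p}/3$, $\dot q=2e^{-q}/3$. Hence $z_k\to(\log2,\log3)$ as $k\to\infty$, and this limit has margin strictly below $\gamma$. However, (7) equals $\gamma-\eta/\log(3/2)$, which tends to $\gamma$.

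The last discrepancy arises because [1] averages the loss, while [8] sums it. For the summed loss, every $n$ in Lemma 3 cancels. In that normalization, with $z_0=0$, Lemma 3 implies (7) whenever (7) and its denominator are positive, because $\gamma\le1$.
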